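\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}

\title{Long-term Behavior of Tolled Nash Flows with Inflow at Most the Minimum Cut: A~Short~Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Nash flows over time with one source, one sink, a constant inflow rate, positive transit times and constant non-negative tolls. For integer tolls and an inflow rate strictly below the capacity of a minimum cut, Graf, Ritter and Vargas Koch proved that the waiting times in every equilibrium approach the set of optimal dual solutions of a static minimum cost flow problem. We give a short, self-contained proof. It shows that the derivatives of the queues are square integrable and then rounds an averaged flow to a primal certificate. It needs no thin flows, no continuity of latest departure times and no prior bound on the queues. The same argument covers real tolls and an inflow rate equal to the minimum cut capacity. For inflow rates strictly below this capacity, boundedness of the queues follows as a corollary.
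\end{abstract}

\section{Introduction}

Nash flows over time describe traffic as a stream of selfish particles that move from a source to a sink. Every arc is a bottleneck in the sense of Vickrey~\cite{Vic69}: it takes a fixed time to traverse, and flow in excess of its capacity has to wait in a queue. In the tolled model of Rosner, Schr\"oder and Vargas Koch~\cite{RSV26}, arcs also charge a fixed price, and particles minimize travel time plus payments.

A basic question is what happens in the long run under a constant inflow rate~$u_0$. Let $\nu_C$ be the capacity of a minimum cut. Without tolls, the derivatives of equilibria are described by thin flows~\cite{KS11,CCL15}. Building on this, Cominetti, Correa and Olver~\cite{CCO22} showed that for $u_0\le\nu_C$ the waiting times become constant after finite time, and that they then solve the dual of a minimum cost flow problem. Olver, Sering and Vargas Koch~\cite{OSV26} treated larger inflow rates.

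With tolls, every vector in the corresponding set $Q^*$ of optimal dual waiting times gives a steady state~\cite{RSV26}, but an equilibrium need not reach a steady state in finite time~\cite{RSV26,GRV26}. The main theorem of Graf, Ritter and Vargas Koch~\cite[Theorem~5.5]{GRV26} says that, for integer tolls and $u_0<\nu_C$, the distance from the waiting times to $Q^*$ nevertheless tends to~$0$. Theirs is the only earlier proof we know of.

\paragraph{Our contributions.}
We give a short proof of this theorem directly from the definition of an equilibrium. In the model of~\cite{GRV26}, with arbitrary non-negative real tolls, we show the following for every equilibrium:
\begin{itemize}
\item If $u_0\le\nu_C$, the distance from the waiting times to $Q^*$ tends to $0$ (Theorem~\ref{thm:main}).
\item As a consequence, steady states are optimal dual solutions if $u_0\le\nu_C$, and the waiting times are bounded if $u_0<\nu_C$ (Corollary~\ref{cor:consequences}).
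\end{itemize}
The second item recovers Theorems~5.1 and~5.3 of~\cite{GRV26}. The case $u_0=\nu_C$ was left open in~\cite[Section~6]{GRV26}. We settle convergence to $Q^*$ in this case, but not boundedness.

\paragraph{Main challenges and techniques.}
The proof in~\cite{GRV26} measures time at the sink and differentiates the latest departure times~$r_v$. It therefore first shows that the $r_v$ are Lipschitz continuous, using a decomposition theorem for dynamic flows~\cite{GHS24}, and derives thin flow equations with time shifts. It then adds a logarithmic correction to the potential of~\cite{CCO22} and proves that the result is monotone and bounded. This yields bounded and slowly changing queues. Finally, averages of the flow over longer and longer windows certify that all limit points lie in~$Q^*$.

We keep the labels and the linear programs of~\cite{GRV26}, as well as two of its ideas: logarithms of label derivatives cancel by flow conservation, and averaged flows serve as primal certificates. A related entropy argument goes back to Bramson's work on FIFO fluid networks~\cite{Bra96}. Three changes make the remaining machinery unnecessary.

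First, we differentiate only in network time, where all relevant functions are Lipschitz continuous for elementary reasons. The chain rule replaces the thin flow equations, and we never need to know whether $r_v$ is continuous.

Second, we need an upper bound on the potential only along some sequence of times tending to infinity. It thus suffices to bound its time average, in which the shifts caused by tolls telescope. We need neither monotonicity nor a pointwise upper bound.

Third, we average over a window of one fixed length and round the result to an exactly feasible static flow, keeping saturated arcs saturated and empty arcs empty. Long queues then contribute nothing to the duality gap, so they need not be bounded beforehand.

Apart from basic real analysis, we use only linear programming duality, the max-flow min-cut theorem and Hoffman's error bound for linear inequalities~\cite{Hof52}.

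\paragraph{Paper organization.}
Sections~\ref{sec:model} and~\ref{sec:labels} contain the definitions and their immediate consequences. Section~\ref{sec:potential} shows that the derivatives of the queues are square integrable. Section~\ref{sec:convergence} deduces the main theorem.

\section{Model}\label{sec:model}

Let $G=(V,E)$ be a finite directed graph with a source $s$ and a sink $t\ne s$ that can be reached from every node. An arc $e$ has a transit time $\tau_e>0$, a capacity $\nu_e>0$ and a real toll $p_e\ge0$. The network is initially empty, and from time $0$ on flow enters at $s$ at rate $u_0>0$.

A \emph{flow over time} consists of locally integrable inflow and outflow rates $f_e^+,f_e^-\colon\IR\to\IR_{\ge0}$ that vanish at negative times. We write $F_e^\pm(\xi)\coloneqq\int_{-\infty}^\xi f_e^\pm$, and $z_e(\xi)\coloneqq F_e^+(\xi)-F_e^-(\xi+\tau_e)$ is the queue on~$e$. The flow is \emph{feasible} if, almost everywhere on $\IR_{\ge0}$,
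\begin{equation}\label{eq:conservation}
\sum_{e\in\delta^+(v)}f_e^+-\sum_{e\in\delta^-(v)}f_e^-=u_0\mathbf 1_{v=s}\qquad\text{for all }v\ne t,
\end{equation}
the left-hand side is at most $0$ for $v=t$, and for every arc $e$ and almost all $\xi\in\IR$,
\begin{equation}\label{eq:vickrey}
f_e^-(\xi+\tau_e)=\begin{cases}\nu_e&\text{if }z_e(\xi)>0,\\ \min\{f_e^+(\xi),\nu_e\}&\text{otherwise.}\end{cases}
\end{equation}
The exit time of arc $e$ is $T_e(\xi)\coloneqq\xi+\tau_e+z_e(\xi)/\nu_e$. The exit time $T_P$ of a path $P$ is the composition of the exit times of its arcs. The least possible sum of arrival time and tolls for a particle that leaves $v$ at time $\xi$ is
\[
c_v(\xi)\coloneqq\min\Bigl\{T_P(\xi)+\sum_{e\in P}p_e \Bigm| P\text{ is a simple $v$-$t$-path}\Bigr\}.
\]
This label is called $\tilde c_v$ in~\cite{GRV26}. Note that $c_t(\xi)=\xi$.

\begin{definition}[\cite{RSV26,GRV26}]
A \emph{tolled dynamic equilibrium} is a feasible flow such that, for every arc $e=vw$,
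\begin{equation}\label{eq:equilibrium}
c_v(\xi)=p_e+c_w(T_e(\xi))\qquad\text{for almost all $\xi$ with }f_e^+(\xi)>0.
\end{equation}
\end{definition}

We fix such an equilibrium for the rest of the paper. The next lemma is standard (see, e.g.,~\cite{CCL15}); we include the proof for completeness.

\begin{lemma}\label{lem:queue}
There is a constant $M\ge1$ such that the following holds for every arc~$e$.
\begin{enumerate}[(a)]
\item The queue $z_e$ is non-negative and vanishes on $\IR_{\le0}$. The function $T_e$ is non-decreasing and $M$-Lipschitz, and $T_e'\in\{1,f_e^+/\nu_e\}$ almost everywhere.
\item For every $\xi$, we have $f_e^-=\nu_e$ almost everywhere on $[\xi+\tau_e,T_e(\xi)]$, and $F_e^-(T_e(\xi))=F_e^+(\xi)$. Hence $T_e$ maps the measure $f_e^+\diff\xi$ to the measure $f_e^-\diff\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:vickrey} we have $f_e^-\le\nu_e$, so all inflow rates are bounded by flow conservation. Moreover, $z_e'=f_e^+-\nu_e$ almost everywhere on $\{z_e>0\}$, and $z_e'\ge0$ almost everywhere else. Thus $0\le z_e\le F_e^+$, and $z_e'=0$ almost everywhere on the set $\{z_e=0\}$ of minimizers. This gives~(a). As $z_e'\ge-\nu_e$, the queue is positive on $[\xi,\xi+z_e(\xi)/\nu_e)$. This gives the first claim in~(b), and therefore $F_e^-(T_e(\xi))=F_e^-(\xi+\tau_e)+z_e(\xi)=F_e^+(\xi)$.
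\end{proof}

It follows that $c_v\colon\IR\to\IR$ is Lipschitz continuous, non-decreasing and surjective, with $c_v(\xi)\ge\xi$. Deleting a cycle from a walk increases neither its exit time nor its toll, so
\begin{equation}\label{eq:bellman}
c_v(\xi)\le p_e+c_w(T_e(\xi))\qquad\text{for all }e=vw\in E\text{ and }\xi\in\IR.
\end{equation}

\section{Sink-Based Labels}\label{sec:labels}

Following~\cite{GRV26}, we observe each node at the last moment at which a particle can leave it and still achieve a given sum $\varphi$ of arrival time and tolls.

\begin{definition}
The \emph{latest departure time} at $v$ for the \emph{sink time} $\varphi\in\IR$ is $r_v(\varphi)\coloneqq\max\{\xi\mid c_v(\xi)\le\varphi\}$. The \emph{remaining cost} at $v$ and the \emph{waiting time} on $e=vw$ are
\[
d_v(\varphi)\coloneqq\varphi-r_v(\varphi)\qquad\text{and}\qquad q_e(\varphi)\coloneqq z_e(r_v(\varphi))/\nu_e.
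\]
\end{definition}

By the properties of $c_v$, the label $r_v$ is non-decreasing and tends to infinity, we have $d_v\ge0$ and $d_t=0$, and
\begin{equation}\label{eq:inverse}
c_v(r_v(\varphi))=\varphi,\qquad\qquad \xi\le r_v(\varphi)\iff c_v(\xi)\le\varphi.
\end{equation}
For an arc $e=vw$ we also use the cumulative flow $x_e(\varphi)\coloneqq F_e^+(r_v(\varphi))$, the exit time $b_e(\varphi)\coloneqq T_e(r_v(\varphi))$ and the \emph{slack}
\begin{equation}\label{eq:slack}
\sigma_e(\varphi)\coloneqq b_e(\varphi)-r_w(\varphi-p_e)=\tau_e+p_e+q_e(\varphi)+d_w(\varphi-p_e)-d_v(\varphi).
\end{equation}
Part~(b) of the next lemma will let us treat waiting times and slacks in the same way.

\begin{lemma}\label{lem:arc}
Let $e=vw\in E$ and $\varphi\in\IR$.
\begin{enumerate}[(a)]
\item For every Borel function $g\colon\IR\to[0,\infty]$,
\[
\int_{-\infty}^{r_v(\varphi)}f_e^+\cdot(g\circ T_e)=\int_{-\infty}^{r_w(\varphi-p_e)}f_e^-\cdot g.
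\]
Moreover, $x_e(\varphi)=F_e^-(r_w(\varphi-p_e))=F_e^-(b_e(\varphi))$.
\item We have $\sigma_e(\varphi)\ge0$. Up to null sets,
\[
f_e^-=\nu_e\text{ on }[b_e(\varphi)-q_e(\varphi),b_e(\varphi)]\quad\text{and}\quad f_e^-=0\text{ on }[b_e(\varphi)-\sigma_e(\varphi),b_e(\varphi)].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:equilibrium} and~\eqref{eq:inverse}, the conditions $\xi\le r_v(\varphi)$ and $T_e(\xi)\le r_w(\varphi-p_e)$ are equivalent for almost all $\xi$ with $f_e^+(\xi)>0$. Both claims now follow from Lemma~\ref{lem:queue}(b), the second by taking $g=1$.

(b) If $\xi>r_v(\varphi)$, then $\varphi<c_v(\xi)\le p_e+c_w(T_e(\xi))$ by~\eqref{eq:bellman}, so $T_e(\xi)>r_w(\varphi-p_e)$. Letting $\xi$ decrease to $r_v(\varphi)$ gives $\sigma_e(\varphi)\ge0$. The first interval is the one in Lemma~\ref{lem:queue}(b) for $\xi=r_v(\varphi)$. By~(a), $F_e^-$ takes the same value at both ends of the second.
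\end{proof}

\section{The Potential Function}\label{sec:potential}

From now on we assume $u_0\le\nu_C$. For $y\in\IR^E$ let $\partial_vy\coloneqq\sum_{e\in\delta^+(v)}y_e-\sum_{e\in\delta^-(v)}y_e$. As in~\cite{CCO22,RSV26,GRV26}, we consider the dual pair of linear programs
\begin{align}
\min\Bigl\{\sum_e(\tau_e+p_e)y_e&\Bigm| 0\le y\le\nu,\ \partial_vy=u_0\mathbf 1_{v=s}\ \ \forall v\ne t\Bigr\},\tag{P}\label{P}\\
\max\Bigl\{u_0d_s-\sum_e\nu_eq_e&\Bigm| q\ge0,\ d_t=0,\ d_v-d_w\le\tau_e+p_e+q_e\ \ \forall e=vw\Bigr\}.\tag{D}\label{D}
\end{align}
By the max-flow min-cut theorem, \eqref{P} is feasible, so both programs attain the same optimal value $\OPT$. Let $D^*$ be the set of optimal solutions $(d,q)$ of~\eqref{D}, and let $Q^*$ be its projection to the $q$-coordinates.

Our potential is the dual objective, as in~\cite{CCO22}:
\[
\Phi(\varphi)\coloneqq u_0d_s(\varphi)-\sum_e\nu_eq_e(\varphi).
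\]
Every feasible solution $y$ of~\eqref{P} satisfies $u_0d_s(\varphi)=\sum_{e=vw}y_e(d_v(\varphi)-d_w(\varphi))$. Inserting~\eqref{eq:slack} gives the usual formula for the duality gap, with one extra term for the time shifts:
\begin{equation}\label{eq:gap}
\begin{split}
\Phi(\varphi)=\sum_e(\tau_e+p_e)y_e&-\sum_e\bigl(y_e\sigma_e(\varphi)+(\nu_e-y_e)q_e(\varphi)\bigr)\\
&+\sum_{e=vw}y_e\bigl(d_w(\varphi-p_e)-d_w(\varphi)\bigr).
\end{split}
\end{equation}

Put $K\coloneqq\sum_e\nu_ep_e$. The key estimate says that $\Phi(\varphi)$ controls all changes of the queues up to sink time~$\varphi$. Its proof is an integrated, network-time version of the logarithmic cancellation in~\cite[Section~4]{GRV26}.

\begin{lemma}\label{lem:entropy}
For every $\varphi\ge c_s(0)$,
\[
\sum_{e=vw}\frac{\nu_e}{2M}\int_{-\infty}^{r_v(\varphi)}(T_e'-1)^2\le\Phi(\varphi)+K.
\]
\end{lemma}

\begin{proof}
Let $L_v\coloneqq\log c_v'\in[-\infty,\infty)$ where $c_v$ is differentiable, and $L_v\coloneqq0$ elsewhere. Then $L_t=0$. We use the convention $0\cdot(\pm\infty)=0$. By Lemma~\ref{lem:queue}(a) and Taylor's theorem for $a\mapsto a\log a$ on $[0,M]$, almost everywhere
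\begin{equation}\label{eq:taylor}
f_e^+\log T_e'=\nu_eT_e'\log T_e'\ge\nu_e(T_e'-1)+\frac{\nu_e}{2M}(T_e'-1)^2.
\end{equation}
We bound the integral of the left-hand side in three steps.

\emph{Chain rule.} Let $e=vw$. By Lemma~\ref{lem:queue}(b), the preimage under $T_e$ of a null set carries no inflow. So for almost all $\xi$ with $f_e^+(\xi)>0$, the derivatives $c_v'(\xi)$, $T_e'(\xi)>0$ and $c_w'(T_e(\xi))$ exist and~\eqref{eq:bellman} is tight. Since~\eqref{eq:bellman} holds everywhere, its two sides have the same derivative at such a point. Thus
\begin{equation}\label{eq:chain}
L_v(\xi)=\log T_e'(\xi)+L_w(T_e(\xi)).
\end{equation}

\emph{Integrability.} For $\theta\ge0$ let
\[
I^+(\theta)\coloneqq\sum_{e=vw}\int_{[\theta,r_v(\varphi)]}f_e^+|L_v|\qquad\text{and}\qquad I^-(\theta)\coloneqq\sum_{e=vw}\int_{[\theta,r_w(\varphi)]}f_e^-|L_w|.
\]
Flow conservation and $L_t=0$ give $I^-\le I^+$. The number $A\coloneqq\sum_e\int_0^\varphi f_e^+|\log T_e'|$ is finite by the equality in~\eqref{eq:taylor}. Let $\tau\coloneqq\min_e\tau_e>0$. As $T_e(\xi)\ge\xi+\tau$, equation~\eqref{eq:chain} and Lemma~\ref{lem:arc}(a) with $g=\mathbf 1_{[\theta+\tau,\infty)}|L_w|$ yield
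\[
I^+(\theta)\le A+I^-(\theta+\tau)\le A+I^+(\theta+\tau).
\]
Since $I^+(\theta)=0$ for $\theta\ge\varphi$, we obtain $I^-(0)\le I^+(0)<\infty$. So all integrals below converge absolutely, and Lemma~\ref{lem:arc}(a) also applies to $g=L_w$.

\emph{Summation.} By~\eqref{eq:chain} and Lemma~\ref{lem:arc}(a), every arc $e=vw$ satisfies
\begin{equation}\label{eq:arcsum}
\int_{-\infty}^{r_v(\varphi)}f_e^+\log T_e'=\int_{-\infty}^{r_v(\varphi)}f_e^+L_v-\int_{-\infty}^{r_w(\varphi)}f_e^-L_w+\int_{r_w(\varphi-p_e)}^{r_w(\varphi)}f_e^-L_w.
\end{equation}
As $f_e^-L_w\le\nu_ec_w'$, the last integral is at most $\nu_ep_e$ by~\eqref{eq:inverse}.\footnote{After a change of variables, these integrals sum to $-B(\varphi)$, where $B$ is the correction term of~\cite{GRV26}.} Now sum over all arcs. By~\eqref{eq:conservation} and $L_t=0$, the first two terms on the right add up to
\[
u_0\int_0^{r_s(\varphi)}L_s\le u_0\int_0^{r_s(\varphi)}(c_s'-1)=u_0\bigl(d_s(\varphi)-c_s(0)\bigr)\le u_0d_s(\varphi),
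\]
where we used $r_s(\varphi)\ge0$. So the left-hand sides of~\eqref{eq:arcsum} add up to at most $u_0d_s(\varphi)+K$. The lemma follows from~\eqref{eq:taylor}, because $\int_{-\infty}^{r_v(\varphi)}(T_e'-1)=q_e(\varphi)$.
\end{proof}

The left-hand side in Lemma~\ref{lem:entropy} is non-decreasing in $\varphi$. It is therefore enough to bound $\Phi$ on average.

\begin{theorem}\label{thm:energy}
If $u_0\le\nu_C$, then $\sum_e\nu_e\int_\IR(T_e'-1)^2\le2M(\OPT+K)$.
\end{theorem}

\begin{proof}
Take an optimal solution $y$ of~\eqref{P} in~\eqref{eq:gap}. The first sum equals $\OPT$, and the second is non-negative. For the third, $d_w\ge0$ implies
\[
\int_0^R\bigl(d_w(\varphi-p_e)-d_w(\varphi)\bigr)\diff\varphi=\int_{-p_e}^0d_w-\int_{R-p_e}^Rd_w\le\int_{-p_e}^0d_w.
\]
Hence $\int_0^R(\Phi-\OPT)$ is bounded above independently of $R>0$, and so $\liminf_{\varphi\to\infty}\Phi(\varphi)\le\OPT$. Since $r_v(\varphi)\to\infty$, Lemma~\ref{lem:entropy} gives the claim.
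\end{proof}

\section{Convergence to \texorpdfstring{$Q^*$}{Q*} and Bounded Queues}\label{sec:convergence}

We first show that the labels vary slowly at late times. We then construct a primal certificate and deduce the main theorem. Call a non-decreasing function $g\colon\IR\to\IR$ an \emph{asymptotic shift} if, for every $h\in\IR$, we have $g(\xi+h)-g(\xi)\to h$ as $\xi\to\infty$.

\begin{lemma}\label{lem:shift}
If $u_0\le\nu_C$, then all $r_v$ and $b_e$ are asymptotic shifts. Consequently, for $g\in\{d_v,q_e,\sigma_e\}$ and fixed $h\in\IR$, we have $g(\varphi+h)-g(\varphi)\to0$ as $\varphi\to\infty$.
\end{lemma}

\begin{proof}
Each $T_e$ is an asymptotic shift, since Cauchy--Schwarz and Theorem~\ref{thm:energy} give
\[
|T_e(\xi+h)-T_e(\xi)-h|^2\le|h|\int_{\xi-|h|}^\infty(T_e'-1)^2\longrightarrow0.
\]
Let $g_1,g_2$ be asymptotic shifts. Then so is $\min\{g_1,g_2\}$, whose increments lie between those of $g_1$ and~$g_2$. So is $g_1\circ g_2$: for $\eps>0$ and large $\xi$, the value $g_2(\xi+h)$ lies between $g_2(\xi)+h-\eps$ and $g_2(\xi)+h+\eps$, while $g_1$ is monotone and $g_2(\xi)\to\infty$.

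Hence $c_v$ is an asymptotic shift. By~\eqref{eq:inverse}, this gives $c_v(r_v(\varphi)+h\pm\eps)-\varphi\to h\pm\eps$, and therefore
\[
r_v(\varphi)+h-\eps\le r_v(\varphi+h)<r_v(\varphi)+h+\eps
\]
for large~$\varphi$. Thus $r_v$ and $b_e=T_e\circ r_v$ are asymptotic shifts. Each of $d_v$, $q_e=b_e-(r_v+\tau_e)$ and $\sigma_e$ is a difference of two asymptotic shifts.
\end{proof}

\begin{lemma}\label{lem:certificate}
If $u_0\le\nu_C$, then there are feasible solutions $y(\varphi)$ of~\eqref{P}, defined for all large $\varphi$, such that for every arc~$e$
\[
y_e(\varphi)\,\sigma_e(\varphi)\to0\qquad\text{and}\qquad(\nu_e-y_e(\varphi))\,q_e(\varphi)\to0\qquad\text{as }\varphi\to\infty.
\]
\end{lemma}

\begin{proof}
Let $\Delta(y)\coloneqq\max_{v\ne t}|\partial_vy-u_0\mathbf 1_{v=s}|$. The box $\prod_e[0,\nu_e]$ has finitely many faces, and $\Delta$ attains a minimum on each of them. So there is an $\eta>0$ such that every face containing a point with $\Delta\le\eta$ contains a point with $\Delta=0$, that is, a feasible solution of~\eqref{P}. Fix $h>K/\eta$ and define
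\[
\bar y_e(\varphi)\coloneqq\frac1h\int_{b_e(\varphi)}^{b_e(\varphi)+h}f_e^-\ \in[0,\nu_e].
\]

\emph{Feasibility.} Let $v\ne t$ and $\varphi\ge c_s(0)$. By Lemmas~\ref{lem:arc}(a) and~\ref{lem:shift}, every arc $e\in\delta^-(v)$ satisfies
\[
0\le F_e^-(r_v(\varphi))-x_e(\varphi)\le\nu_e\bigl(r_v(\varphi)-r_v(\varphi-p_e)\bigr)=\nu_ep_e+o(1).
\]
Integrating~\eqref{eq:conservation} up to time $r_v(\varphi)$ therefore gives
\begin{equation}\label{eq:almostflow}
0\le\partial_vx(\varphi)-u_0r_s(\varphi)\mathbf 1_{v=s}\le K+o(1).
\end{equation}
As $x_e=F_e^-\circ b_e$ and $F_e^-$ is Lipschitz continuous, Lemma~\ref{lem:shift} also gives
\[
x_e(\varphi+h)-x_e(\varphi)=h\bar y_e(\varphi)+o(1)\qquad\text{and}\qquad r_s(\varphi+h)-r_s(\varphi)=h+o(1).
\]
Comparing~\eqref{eq:almostflow} at $\varphi+h$ and at $\varphi$, we get $\Delta(\bar y(\varphi))\le K/h+o(1)$, which is at most $\eta$ for large~$\varphi$. We choose a feasible solution $y(\varphi)$ in the smallest face containing $\bar y(\varphi)$. Then $y_e(\varphi)=\bar y_e(\varphi)$ whenever $\bar y_e(\varphi)\in\{0,\nu_e\}$.

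\emph{Complementary slackness.} Fix $\eps>0$ and an integer $k>h/\eps$, and put $\varphi_i\coloneqq\varphi+i\eps$. By Lemma~\ref{lem:shift}, for all large $\varphi$ we have $b_e(\varphi_k)\ge b_e(\varphi)+h$ and, for $i=1,\dots,k$,
\[
b_e(\varphi_i)-b_e(\varphi_{i-1})\le2\eps,\qquad q_e(\varphi_i)\ge q_e(\varphi)-\eps,\qquad\sigma_e(\varphi_i)\ge\sigma_e(\varphi)-\eps.
\]
In particular, the $k$ intervals $[b_e(\varphi_i)-2\eps,b_e(\varphi_i)]$ cover the window $[b_e(\varphi),b_e(\varphi)+h]$. If $q_e(\varphi)\ge3\eps$, then Lemma~\ref{lem:arc}(b) gives $f_e^-=\nu_e$ almost everywhere on each of them, so $y_e(\varphi)=\bar y_e(\varphi)=\nu_e$. In the same way, $\sigma_e(\varphi)\ge3\eps$ implies $y_e(\varphi)=\bar y_e(\varphi)=0$. Hence both products in the lemma are at most $3\eps\nu_e$ for all large~$\varphi$.
\end{proof}

The last step uses Hoffman's bound~\cite{Hof52}: \emph{for every solvable finite system of linear inequalities in $\IR^n$ there is a constant $H$ such that the distance from any point to the solution set is at most $H$ times the largest amount by which the point violates one of the inequalities.}

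\begin{theorem}\label{thm:main}
If $u_0\le\nu_C$, then every tolled dynamic equilibrium satisfies
\[
\dist\bigl((d(\varphi),q(\varphi)),D^*\bigr)\to0\qquad\text{as }\varphi\to\infty.
\]
In particular, $\dist(q(\varphi),Q^*)\to0$, and $q(\varphi)\to q^*$ if $Q^*=\{q^*\}$.
\end{theorem}

\begin{proof}
The non-empty set $D^*$ is defined by the constraints of~\eqref{D} together with the inequality $u_0d_s-\sum_e\nu_eq_e\ge\OPT$. By Lemma~\ref{lem:shift}, $d_w(\varphi-p_e)-d_w(\varphi)\to0$. So~\eqref{eq:slack} and $\sigma_e\ge0$ show that $(d(\varphi),q(\varphi))$ violates the constraints of~\eqref{D} by at most $o(1)$. Inserting the flow $y(\varphi)$ from Lemma~\ref{lem:certificate} into~\eqref{eq:gap} gives
\[
\Phi(\varphi)=\sum_e(\tau_e+p_e)y_e(\varphi)+o(1)\ge\OPT+o(1).
\]
So the remaining inequality is also violated by at most $o(1)$, and Hoffman's bound completes the proof.
\end{proof}

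The results of~\cite{GRV26} on bounded queues and on steady states now follow from the theorem.

\begin{corollary}\label{cor:consequences}
Every tolled dynamic equilibrium has the following properties.
\begin{enumerate}[(a)]
\item If $u_0<\nu_C$, then all $q_e$ and $d_v$ are bounded on $\IR$.
\item If $u_0\le\nu_C$ and the equilibrium is in steady state at $\varphi_0$, meaning that $q$ equals a constant $\bar q$ on $[\varphi_0,\infty)$, then $(d(\varphi),\bar q)\in D^*$ for all $\varphi\ge\varphi_0+\sum_ep_e$. In particular, $\bar q\in Q^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Scaling a maximum flow by $u_0/\nu_C$ gives a feasible solution $y$ of~\eqref{P} with $y_e<\nu_e$ for all~$e$. Every $(d^*,q^*)\in D^*$ satisfies
\[
\OPT=\sum_{e=vw}y_e(d_v^*-d_w^*)-\sum_e\nu_eq_e^*\le\sum_e(\tau_e+p_e)y_e-\sum_e(\nu_e-y_e)q_e^*,
\]
so $Q^*$ is bounded. By Theorem~\ref{thm:main}, $q$ is bounded on some interval $[R,\infty)$. For $\varphi\le R$ we have $\nu_eq_e(\varphi)\le F_e^+(R)$. Finally, \eqref{eq:slack} gives $d_v(\varphi)\le\tau_e+p_e+q_e(\varphi)+d_w(\varphi-p_e)$ for $e=vw$. Applying this along a $v$-$t$-path bounds~$d_v$.

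(b) Let $\varphi\ge\varphi_0+\sum_ep_e$. Add up~\eqref{eq:slack} along a simple $v$-$t$-path $P$, lowering the sink time by $p_e$ after each arc~$e$. This gives $d_v(\varphi)\le\sum_{e\in P}(\tau_e+p_e+\bar q_e)$, with equality if all slacks that occur are zero. They are zero if $P$ attains the minimum defining $c_v(r_v(\varphi))$. Indeed, its first arc $e=vw$ then satisfies $c_w(b_e(\varphi))\le\varphi-p_e$, so $\sigma_e(\varphi)=0$ by~\eqref{eq:inverse}, and the rest of $P$ attains $c_w(r_w(\varphi-p_e))$. Thus $d_v(\varphi)$ is the distance from $v$ to $t$ for the arc lengths $\tau_e+p_e+\bar q_e$. So $(d(\varphi),\bar q)$ does not depend on $\varphi$, and by Theorem~\ref{thm:main} it lies in the closed set~$D^*$.
\end{proof}

\section{Conclusion}

For $u_0\le\nu_C$, convergence of tolled dynamic equilibria to $Q^*$ follows from two facts. The derivatives of the queues are square integrable, and slowly varying queues are nearly dual optimal, however long they are. Two questions raised in~\cite{GRV26} remain open in this range of inflow rates. First, our argument does not show that $q(\varphi)$ has a limit when $Q^*$ contains more than one point. Second, for $u_0=\nu_C$ the set $Q^*$ is unbounded, so Theorem~\ref{thm:main} does not decide whether the queues stay bounded.

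\subsection*{AI declaration}
The proofs and the text of this paper were produced by an AI system (Claude).

\begin{thebibliography}{GRV26}

\bibitem[Bra96]{Bra96}
M.~Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. \emph{Queueing Systems} 22 (1996), 5--45.

\bibitem[CCL15]{CCL15}
R.~Cominetti, J.~Correa and O.~Larr\'e. Dynamic equilibria in fluid queueing networks. \emph{Operations Research} 63.1 (2015), 21--34.

\bibitem[CCO22]{CCO22}
R.~Cominetti, J.~Correa and N.~Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. \emph{Operations Research} 70.1 (2022), 516--526.

\bibitem[GHS24]{GHS24}
L.~Graf, T.~Harks and J.~Schwarz. A decomposition theorem for dynamic flows. Preprint, 2024. arXiv:2407.04761.

\bibitem[GRV26]{GRV26}
L.~Graf, L.~Ritter and L.~Vargas Koch. Long-term behavior of Nash flows over time with tolls. Preprint, 2026. arXiv:2611.36526.

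\bibitem[Hof52]{Hof52}
A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49.4 (1952), 263--265.

\bibitem[KS11]{KS11}
R.~Koch and M.~Skutella. Nash equilibria and the price of anarchy for flows over time. \emph{Theory of Computing Systems} 49 (2011), 71--97.

\bibitem[OSV26]{OSV26}
N.~Olver, L.~Sering and L.~Vargas Koch. Continuity, uniqueness, and long-term behavior of Nash flows over time. \emph{Operations Research} 74.4 (2026), 1748--1769.

\bibitem[RSV26]{RSV26}
S.~Rosner, M.~Schr\"oder and L.~Vargas Koch. Nash flows over time with tolls. In: \emph{Web and Internet Economics}. Springer, 2026, 236--253. arXiv:2510.13518.

\bibitem[Vic69]{Vic69}
W.~S.~Vickrey. Congestion theory and transport investment. \emph{The American Economic Review} 59.2 (1969), 251--260.

\end{thebibliography}

\end{document}
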